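# The Asymptotic IMSE of Series Averaging with Negative and Data-Dependent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen (2013) computed the limiting integrated mean squared error (IMSE) of optimally weighted averages of nested series regressions under a periodic power law. His smallest constant uses negative weights, and it rests on an approximation to the IMSE that was proved only for nonnegative weights. Under random design, heteroskedasticity, and regularity conditions implied by his, we derive the approximation that is valid for negative weights. It contains a new term, which can dominate for rough regression functions. We prove that his limits hold for the true IMSE, and extend them to power laws whose rescaled coefficients converge in empirical distribution and in second moment. We then construct data-dependent weights. In his model, given a uniform integrability condition on the errors, their asymptotic IMSE is strictly below that of the best fixed weights, and the ratio tends to zero as the decay exponent grows. With normal homoskedastic errors and fast enough decay, the new constant is the exact minimax constant over all estimators.

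## 1 Introduction

An average of series regressions of different orders can be more accurate than the best single order. Hansen (2013, Theorem 2) measured the gain when the squared approximation error of order $m$ is $A[m/d]^{-\alpha}$, so that only every $d$-th coefficient is nonzero. He obtained exact constants for the best order, the best nonnegative weights, and the best unconstrained weights. The last is smaller than the second by the factor $d^{-\alpha/(1+\alpha)}$.

Two questions remain. First, the unconstrained constant is the limit of an approximation to the IMSE whose validity off the simplex was explicitly left open. Second, the optimal weights are infeasible, and the theorem does not say what an estimator can achieve. This paper answers both questions under the conditions stated in Sections 2, 5 and 6.

We find that the approximation is not valid in general. Theorem 1 supplies the missing term and determines the optimal IMSE over all real weights, with no model for the decay of the coefficients. The term is negligible if the approximation errors fall faster, by a power of $m$, than the squared length of the regressor vector grows. For the cosine basis this threshold is sharp. Theorem 2 then gives the three constants for the true IMSE, for a class of irregular power laws that contains Hansen's.

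We also find that the unconstrained constant is not the best possible. Theorem 3 gives a fourth constant, which is achieved by weights computed from one additional least-squares regression, and which no estimator can improve under normal homoskedastic errors and a matching prior. In Hansen's model it is strictly smaller than all three of his constants. For $\alpha=4$, the value in his illustrations, it is less than 38% of the smallest. When the coefficients behave like independent normal draws the comparison reverses, and the gain promised by negative weights cannot be realized.

The IMSE approximation on the simplex is due to Hansen (2015). Selection and nonnegative averaging have since been compared under fixed design by Peng and Yang (2022), Xu and Zhang (2022), and G. Cui and Yang (2026). Peng (2023) studies negative weights under fixed design, where the new term does not arise. For orthogonal designs, Peng (2025) shows that the all-subset oracle cannot be attained uniformly, and B. Cui and Yang (2026) give conditions under which a validation method attains the oracle of its fitting subsample. Our comparison is with the full-sample oracle.

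The idea of learning a nonlinear shrinkage rule from many similar coefficients belongs to Robbins (1951). The closest precedent for Theorem 3 is Zhang (2005), who develops it for Gaussian white noise and for Gaussian regression with a uniform design and the Haar basis. Our upper bound allows general bases, an unknown design distribution, and heteroskedastic non-normal errors. We borrow weakly geometric blocks from Nemirovski (2000) and Cavalier and Tsybakov (2001), and aggregation on a held-out sample from Nemirovski (2000). Ignatiadis et al. (2023) also use sample splitting to turn empirical Bayes estimation into a regression.

## 2 Series Regression

The observations $(y_i,z_i)$, $i\le n$, are iid with $y_i=g(z_i)+e_i$, $\mathbb E(e_i\mid z_i)=0$ and $\sigma_i^2=\mathbb E(e_i^2\mid z_i)$. Write $\langle f,h\rangle=\mathbb E f(z_i)h(z_i)$ and $\|f\|^2=\langle f,f\rangle$.

Model $m$ uses the regressors $X_m=(\tau_1,\dots,\tau_m)'$, whose second moment matrix $Q_m$ is nonsingular. The largest order is $M=M_n\to\infty$. Let $\psi_1,\psi_2,\dots$ be the Gram–Schmidt orthonormalization of the $\tau_j$. It is used only in the analysis. Define

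$$b_j=\langle g,\psi_j\rangle,\qquad r_m=g-\sum_{j\le m}b_j\psi_j,\qquad \phi_m=\|r_m\|^2,\qquad \zeta_m^2=\sup_z\sum_{j\le m}\psi_j(z)^2,$$

together with $\Delta v_j=\mathbb E[\psi_j(z_i)^2\sigma_i^2]$ and $v_m=\sum_{j\le m}\Delta v_j$. These agree with Hansen's definitions. Note that $b_j^2=\phi_{j-1}-\phi_j$ and $\zeta_m^2\ge m$.

**Assumption 1**

1. *$g$ is bounded, $\phi_m>0$ for all $m$, and $\phi_m\to0$.*
2. *$0<\underline\sigma^2\le\sigma_i^2\le\overline\sigma^2<\infty$.*
3. *$\delta_n=n^{-1}(\ln n)^7\max_{m\le M}\zeta_m^2(1+\zeta_m^2b_m^2)\to0$.*
4. *One of the following holds.*
   - *(a) For some $c,\delta>0$, $\mathbb P(|f(z_i)|\le u)\le cu^\delta$ for all $u>0$ and all finite linear combinations $f$ of the $\tau_j$ with $\|f\|=1$.*
   - *(b) For some $c>0$ the eigenvalues of $Q_M$ lie in $[n^{-c},n^c]$, and least-squares fits are trimmed: a fit is set to zero if, in the sample used to compute it, the second moment matrix of $X_M$ has an eigenvalue below $n^{-c}/2$.*

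Typically $\zeta_m^2=O(m^a)$, with $a=1$ for splines and trigonometric series and $a=2$ for polynomials.

Assumption 1.3 reduces to $\zeta_M^2(\ln n)^7/n\to0$ when $\zeta_m^2b_m^2$ is bounded. Hansen's smoothness condition gives this boundedness, through the standard bounds on $\zeta_m$ and $\phi_m$ that he quotes. His growth condition is the stronger $\zeta_M^2M^{1+\delta}/n\to0$.

Assumption 1.4 ensures that the IMSE is finite. Version (a) is his Assumption 1.2, so his conditions imply ours without any trimming.

## 3 Estimators

Let $\widehat g_m$ be the least-squares fit of model $m$, with $\widehat g_0=0$. For real weights $w_0,\dots,w_M$ with sum one, put $\gamma_j=\sum_{m\ge j}w_m$. Then

$$\widehat g_w=\sum_{m=0}^Mw_m\widehat g_m=\sum_{j=1}^M\gamma_j(\widehat g_j-\widehat g_{j-1}).$$

Every $\gamma\in\mathbb R^M$ arises in this way. The weights lie in the unit simplex $\mathcal W_n$ exactly when $1\ge\gamma_1\ge\dots\ge\gamma_M\ge0$.

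For any estimator let $IMSE_n(\widehat g)=\mathbb E\|\widehat g-g\|^2$. Let $IMSE_n^1$, $IMSE_n^2$ and $IMSE_n^3$ be the infima of $IMSE_n(\widehat g_w)$ over single models, over $\mathcal W_n$, and over all nonrandom real weights.

## 4 Integrated Mean Squared Error

Hansen works with the approximation

$$I_n(w)=\phi_M+\sum_{j=1}^M\Big[(1-\gamma_j)^2b_j^2+\gamma_j^2\frac{\Delta v_j}{n}\Big]=\sum_{l,m}w_lw_m\Big(\phi_{l\vee m}+\frac{v_{l\wedge m}}n\Big)\tag{1}$$

and its minima $I_n^1,I_n^2,I_n^3$ over the same three sets. In particular

$$I_n^3=\phi_M+\sum_{j\le M}\frac{b_j^2\,\Delta v_j}{nb_j^2+\Delta v_j}.\tag{2}$$

Expression (1) misses an effect of the random design. The function $r_j$ is orthogonal to $\psi_j$ in the population but not in the sample. Dropping the $j$-th increment while keeping later ones therefore also drops part of the later signal. To account for this, define

$$\lambda_j=\mathbb E[\psi_j(z_i)^2r_j(z_i)^2],\qquad \Lambda_n=\sum_{j\le M}\lambda_j,\qquad J_n(w)=I_n(w)+\frac1n\sum_{j\le M}(1-\gamma_j)^2\lambda_j .$$

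We write $x_n\sim y_n$ for $x_n/y_n\to1$.

**Theorem 1** *Under Assumption 1, for every $\Gamma_0<\infty$,*

$$\sup_{w:\ \max_j|\gamma_j|\le\Gamma_0}\left|\frac{IMSE_n(\widehat g_w)}{J_n(w)}-1\right|\to0.\tag{3}$$

*The optimum over all real weights satisfies*

$$IMSE_n^3\sim\phi_M+\frac1n\sum_{j\le M}\frac{(nb_j^2+\lambda_j)\,\Delta v_j}{nb_j^2+\lambda_j+\Delta v_j}.\tag{4}$$

*If in addition $\lambda_j\to0$, then*

$$IMSE_n^3\sim I_n^3+\Lambda_n/n.\tag{5}$$

The condition $\lambda_j\to0$ holds if the $\psi_j$ are uniformly bounded or if $\sup_z|r_j(z)|\to0$. In that case $I_n^3$ is asymptotically correct if and only if $\Lambda_n=o(nI_n^3)$. The next result shows when this occurs.

**Corollary 1**

*(a) Suppose that Assumption 1 holds, $\zeta_m^2=O(m^a)$, and $\phi_m=O(m^{-\alpha})$ with $\alpha>a$. Then $IMSE_n^k\sim I_n^k$ for $k=1,2,3$.*

*(b) Take the cosine basis with uniform $z_i$, for which $a=1$. Let $\sigma_i^2=1$ and $M=\lceil n^{1/3}\rceil$, and trim as in Assumption 1.4(b). For each $\alpha\in(0,1]$ there is a continuous $g$ satisfying Assumption 1 and $\phi_m=O(m^{-\alpha})$ for which $\limsup_n IMSE_n^3/I_n^3>1$. If $\alpha<1$ this upper limit is infinite.*

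Part (a) needs only an upper bound on $\phi_m$. In particular it transfers Hansen's results for exponential decay (his Theorem 3) to the true IMSE.

## 5 Power Law Decay

Fix $\alpha>0$. Put $p=1/(1+\alpha)$, and let $\xi_j=|b_j|\,j^{(1+\alpha)/2}$ be the rescaled coefficients.

**Assumption 2**

1. *There are an integer $d\ge1$ and distributions $F_1,\dots,F_d$ with finite second moments, not all concentrated at zero, with the following property. For each $k$, the empirical distribution of $\{\xi_j:j\le m,\ j\equiv k \bmod d\}$ converges to $F_k$ as $m\to\infty$, weakly and in second moment.*
2. *$\Delta v_m\to v$.*
3. *For some $a$, $\zeta_m^2=O(m^a)$ and $M^a(\ln n)^7/n\to0$. Also $M/n^p\to\infty$.*

Hansen's model is

$$\phi_m=A[m/d]^{-\alpha},\qquad m\ge d,\tag{6}$$

where $[\cdot]$ is the integer part. It satisfies Assumption 2.1 with $F_d$ a point mass at $(A\alpha d^{1+\alpha})^{1/2}$ and the other $F_k$ point masses at zero. His remaining assumptions imply 2.2 and 2.3. Assumption 2.1 also allows irregularly placed zeros, oscillating magnitudes, and almost every iid sequence $\xi_j$ with a finite nonzero second moment.

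Let $F=d^{-1}\sum_kF_k$, $\kappa=\int u^2\,dF(u)$, and $B_p=p\,\Gamma(p)\Gamma(1-p)$.

**Theorem 2** *Under Assumptions 1 and 2,*

$$n^{1-p}IMSE_n^1\to C_1=v^{1-p}\kappa^p/(1-p),\tag{7}$$

$$n^{1-p}IMSE_n^2\to C_2=v^{1-p}B_p\,\kappa^p,\tag{8}$$

$$n^{1-p}IMSE_n^3\to C_3=v^{1-p}B_p\int u^{2p}\,dF(u).\tag{9}$$

Under (6) we have $\kappa=A\alpha d^\alpha$ and $\int u^{2p}dF=(A\alpha)^p$, which gives Hansen's three constants. In general $C_3/C_2=\int u^{2p}dF/\kappa^p$. By Jensen's inequality, fixed negative weights lower the constant if and only if $F$ is not a point mass.

## 6 Data-Dependent Weights

Let $K=\lceil\ln\ln n\rceil$, $n_2=\lceil n/\ln n\rceil$ and $n_1=n-n_2$. We construct an estimator $\widetilde g$ in three steps.

1. Compute $\widehat g_0,\dots,\widehat g_M$ from the first $n_1$ observations. Let $S_j$ be the fall in the residual sum of squares from model $j-1$ to model $j$.
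2. Partition $\{1,\dots,M\}$ into classes according to the value of
$$\big([K\ln j],\ \ j\bmod K!,\ \ \min\{[K\sqrt{S_j}],K^2\}\big).$$
For each class $\mathcal C$ form $f_{\mathcal C}=\sum_{j\in\mathcal C}(\widehat g_j-\widehat g_{j-1})$.
3. Regress $y_i$ on the $f_{\mathcal C}(z_i)$ by least squares in the last $n_2$ observations. Let $\widetilde g$ be the fitted function.

This is an averaging estimator in which $\gamma_j$ is the regression coefficient of the class containing $j$. Given $M$, it uses no knowledge of $\alpha$, $d$, the $F_k$, or the error variance.

Let $\theta_k$ be a symmetric random variable with $|\theta_k|$ distributed as $F_k$, and let $Z$ be an independent standard normal. Define

$$\mathrm{mmse}_k(s)=\mathbb E\,\mathrm{var}\big(\theta_k\mid\sqrt s\,\theta_k+Z\big),\qquad C_*=\frac{p\,v^{1-p}}{d}\sum_{k=1}^d\int_0^\infty s^{-p}\,\mathrm{mmse}_k(s)\,ds.$$

**Theorem 3**

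*(a) Suppose that Assumptions 1 and 2 hold, and that $\sup_z\mathbb E[e_i^2\,1(|e_i|>t)\mid z_i=z]\to0$ as $t\to\infty$. Then*

$$\limsup_n\ n^{1-p}IMSE_n(\widetilde g)\le C_*.$$

*This holds uniformly over any uniformly bounded family of regression functions with the same $|b_j|$.*

*(b) Suppose that Assumption 2.3 holds and that $e_i$ is $N(0,v)$, independent of $z_i$. Draw the $b_j$ independently, with $b_j$ distributed as $h_j\theta_k$ for all large $j\equiv k \bmod d$, where the constants $h_j$ satisfy $h_j^2j^{1+\alpha}\to1$. Let $\mathbb E_b$ denote the average over this draw. Then every sequence of estimators $\widehat g$ satisfies*

$$\liminf_n\ n^{1-p}\,\mathbb E_b\,IMSE_n(\widehat g)\ge C_*\qquad\text{and}\qquad\mathbb E_b\limsup_n\ n^{1-p}IMSE_n(\widehat g)\ge C_*.$$

*(c) $C_*\le C_2$, with equality if and only if all the $\theta_k$ have the same normal distribution.*

When $\alpha>a$, almost every draw in (b) satisfies the conditions that (a) places on $g$, so the two bounds match. In the normal case of (c), $C_3=C_2\,\mathbb E|Z|^{2p}<C_2=C_*$. There the best fixed negative weights promise a gain that no estimator delivers on average. In Hansen's model the opposite happens.

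**Corollary 2** *Suppose that (6) and the conditions of Theorem 3(a) hold. Then $C_*=\varrho(\alpha)C_3$ and*

$$\limsup_n\frac{IMSE_n(\widetilde g)}{IMSE_n^3}\le\varrho(\alpha)=\frac{\int_0^\infty s^{-p}e^{-s/2}\,\mathbb E\,\mathrm{sech}(\sqrt sZ)\,ds}{\Gamma(p)\Gamma(1-p)}<\min\Big\{1,\frac{2^{1-p}}{\Gamma(p)}\Big\}.$$

*Suppose also that $\alpha>a$ and that $e_i$ is $N(0,v)$, independent of $z_i$. Let $\mathcal G$ be the set of all regression functions with the given sequence $(\phi_m)$. Then*

$$\inf_{\widehat g}\sup_{g\in\mathcal G}IMSE_n(\widehat g)\ \sim\ \sup_{g\in\mathcal G}IMSE_n(\widetilde g)\ \sim\ \varrho(\alpha)\,C_3\,n^{-\alpha/(1+\alpha)}.$$

Thus $\varrho(1)<0.80$, $\varrho(4)<0.38$, and $\varrho(\alpha)\to0$ as $\alpha\to\infty$. There is a gain even when $d=1$. Under (6) the magnitudes of the coefficients can be learned from their neighbors, and only the signs remain uncertain. Fixed weights cannot make full use of this.

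These results are asymptotic, and we make no finite-sample claim for $\widetilde g$. The lower bound is proved only for normal homoskedastic errors.

## 7 Proofs

Throughout, $n$ is large and $C$ is a generic constant. Vectors carry the Euclidean norm $|\cdot|$ and matrices the spectral norm. We write $\langle f,h\rangle_n=n^{-1}\sum_if(z_i)h(z_i)$, with norm $\|\cdot\|_n$. Let $\Psi_m=(\psi_1,\dots,\psi_m)'$, and let $\mathcal L$ be the span of $\psi_1,\dots,\psi_M$. Put

$$D_m=\frac1n\sum_i\Psi_m(z_i)\Psi_m(z_i)'-I,\qquad\widehat\Omega=\frac1n\sum_i\sigma_i^2\Psi_M(z_i)\Psi_M(z_i)',\qquad\epsilon_m=C_0\zeta_m\sqrt{\frac{\ln n}{n}}.$$

Let $G$ be the event that $\|D_m\|\le\epsilon_m$ for all $m\le M$ and $\|\widehat\Omega-\mathbb E\widehat\Omega\|\le\epsilon_M$. It depends only on the design. On $G$ no trimming occurs, and

$$\big|\,\|f\|_n^2-\|f\|^2\big|\le\epsilon_M\|f\|^2\qquad\text{for all }f\in\mathcal L.\tag{10}$$

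The first lemma combines two standard devices: matrix concentration, as in Belloni et al. (2015), and inverse moment bounds, as in Ing and Wei (2003) and Hansen (2015).

**Lemma 1** *Under Assumption 1, if $C_0$ is large then $\mathbb P(G^c)=O(n^{-5})$. Moreover $\mathbb E[\|\widehat f-g\|^21_{G^c}]=O(n^{-2})$, uniformly over estimators $\widehat f\in\mathcal L$ that satisfy $\|\widehat f\|_n\le C\|y\|_n$ and vanish on trimmed samples. The same holds when $G$ and $\|\cdot\|_n$ are defined from a subsample of size $n'\ge n/\ln n$.*

**Proof:** Let $A_i$ be independent, symmetric, mean zero $m\times m$ matrices with $\|A_i\|\le R$ and $\|\sum\mathbb EA_i^2\|\le V$. Tropp (2012, Theorem 1.4) gives

$$\mathbb P\Big(\Big\|\sum A_i\Big\|\ge t\Big)\le2m\exp\{-t^2/(2V+2Rt/3)\}.$$

For the matrices defining $G$ we may take $R$ and $V$ to be $C\zeta_m^2/n'$. A union bound makes $\mathbb P(G^c)$ smaller than any prescribed power of $n$ once $C_0$ is large.

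Let $\lambda_{\min}$ be the least eigenvalue of $I+D_M$. Under 1.4(b), $\lambda_{\min}\ge n^{-2c}/2$ on untrimmed samples.

Under 1.4(a), fix $t\le n^{-2}$ and a $(t/\zeta_M)$-net of the unit sphere with at most $(3\zeta_M/t)^M$ points. If $\lambda_{\min}\le t^2$, some point $\ell$ of the net has $|\ell'\Psi_M(z_i)|\le2\sqrt n\,t$ for every $i$. Since $M=o(n')$,

$$\mathbb P(\lambda_{\min}\le t^2)\le(3\zeta_M/t)^M\{c(2\sqrt n\,t)^\delta\}^{n'}\le t^{\delta n'/2-2M}\le t^6.$$

Hence $\mathbb E\lambda_{\min}^{-2}\le n^8+2$.

In both cases $\mathbb E(\|\widehat f\|^2\mid z_1,\dots,z_n)\le C/\lambda_{\min}$ on untrimmed samples, because $g$ and $\sigma_i^2$ are bounded. The Cauchy–Schwarz inequality completes the proof. ■

On $G$, let $I+D_M=LL'$ be the Cholesky factorization, with $L$ lower triangular. The entries $\widehat\psi_j$ of $L^{-1}\Psi_M$ form the sample Gram–Schmidt basis. Therefore $\widehat g_j-\widehat g_{j-1}=\widehat b_j\widehat\psi_j$, where $\widehat b_j=\langle y,\widehat\psi_j\rangle_n$.

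Let $b=(b_1,\dots,b_M)'$. The coefficients of $g-r_M$ in the sample basis are $\widetilde b=L'b$. Thus

$$\widehat b=\widetilde b+\rho+\eta/\sqrt n,\qquad\rho=L^{-1}\rho^0,\qquad\rho^0_j=\langle\psi_j,r_M\rangle_n,\qquad\eta_j=n^{-1/2}\sum_i\widehat\psi_j(z_i)e_i.$$

Given the design, $\eta_j$ has mean zero and variance $\widehat v_j=(L^{-1}\widehat\Omega L'^{-1})_{jj}$. The vector $\rho^0$ is an average of iid mean zero vectors, so

$$\mathbb E[(|\rho|^2+|\rho^0|^2)1_G]\le3\zeta_M^2\phi_M/n=o(\phi_M).\tag{11}$$

By (10), on $G$ and uniformly in $\gamma\in\mathbb R^M$,

$$\|\widehat g_w-g\|^2=\phi_M+(1+o(1))\sum_{j\le M}(\gamma_j\widehat b_j-\widetilde b_j)^2.\tag{12}$$

This holds for each sample, so it also applies to data-dependent weights.

**Lemma 2** *Under Assumption 1, uniformly on $G$:*

*(i) $\max_j|\widehat v_j-\Delta v_j|\to0$.*

*(ii) $n|\widetilde b-b|^2\le C(\ln n)^4\sum_{k\le M}\zeta_k^2b_k^2$.*

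*(iii) $\widetilde b_j=L_{jj}b_j+\langle\psi_j,r_j-r_M\rangle_n+R_j$, where $|L_{jj}-1|\le\epsilon_M$ and $|R|^2\le C\delta_n\sum_{k\le M}\min(b_k^2,1/n)$.*

**Proof:** Let $\mathcal S(A)$ be the strictly lower triangular part of an $m\times m$ matrix $A$. Classify its entries $(k,j)$ by the leading binary digit in which $k-1$ and $j-1$ differ. Each class consists of rectangular blocks that occupy disjoint rows and columns, so it has norm at most $\|A\|$. Hence $\|\mathcal S(A)\|\le\lceil\log_2m\rceil\|A\|$. This bound is classical (Kwapień and Pełczyński, 1970), as is its relevance to Cholesky factors (Edelman and Mascarenhas, 1995).

The leading $m\times m$ block $L_m$ of $L$ satisfies $L_m=L_m'^{-1}+D_mL_m'^{-1}$. The first term is upper triangular, so

$$\mathcal S(L_m)=\mathcal S(D_mL_m'^{-1}).$$

Also $L_{jj}^2=\min\{x'(I+D_j)x:x_j=1\}$ lies in $[1-\epsilon_j,1+\epsilon_j]$, and $\|L_m^{-1}\|^2\le2$. These facts give, in turn,

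$$\|L_m-I\|\le C\epsilon_m\ln n,\qquad\|L_m^{-1}-I\|\le C\epsilon_m\ln n,\qquad\|\mathcal S(L_m)-\mathcal S(D_m)\|\le C\epsilon_m^2(\ln n)^2.\tag{13}$$

Since $\epsilon_M\ln n\to0$ and $\|\mathbb E\widehat\Omega\|\le\overline\sigma^2$, part (i) follows.

Split $\{1,\dots,M\}$ into the $O(\ln n)$ groups on which $2^l\le\zeta_k^2<2^{l+1}$. Let $b^{(l)}$ be the part of $b$ supported on group $l$, and let $m$ be the largest index of that group. An upper triangular matrix acts on $b^{(l)}$ only through its leading $m\times m$ block. Moreover $\epsilon_m^2\le C\zeta_k^2\ln n/n$ for each $k$ in the group. Apply the first bound in (13) to each $(L-I)'b^{(l)}$, and use Cauchy–Schwarz across groups. This gives (ii).

For (iii), note that $(\mathcal S(D_M)'b)_j=\langle\psi_j,r_j-r_M\rangle_n$. Thus $R=(\mathcal S(L)-\mathcal S(D_M))'b$. The same grouping, with the last bound in (13), gives

$$|R|^2\le Cn^{-2}(\ln n)^7\sum_{k\le M}\zeta_k^4b_k^2.$$

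By Assumption 1.3, the $k$-th term is at most $C\delta_n/n$, and it is also at most $C\delta_nb_k^2$. ■

**Proof of Theorem 1:** Put $\bar b=\widetilde b+\rho$. Then

$$\gamma_j\widehat b_j-\widetilde b_j=(\gamma_j-1)\bar b_j+\gamma_j\eta_j/\sqrt n+\rho_j.$$

By (11), (12) and the triangle inequality, uniformly in $\gamma\in\mathbb R^M$,

$$\mathbb E[\|\widehat g_w-g\|^21_G]\sim H_n(\gamma):=\phi_M+\sum_j\mathbb E\Big[\Big((1-\gamma_j)^2\bar b_j^2+\gamma_j^2\frac{\widehat v_j}{n}\Big)1_G\Big].\tag{14}$$

From (2),

$$J_n(w)\ge I_n^3\ge C^{-1}\Big(\phi_M+\sum_{j\le M}\min(b_j^2,1/n)\Big).\tag{15}$$

Infinitely many $b_j$ are nonzero, so $nI_n^3\to\infty$.

Now let $\max|\gamma_j|\le\Gamma_0$, and put $u_j=\langle\psi_j,r_j\rangle_n$. By Lemma 2(iii),

$$\bar b_j-b_j-u_j=(L_{jj}-1)b_j+R_j+\rho_j-\rho_j^0.$$

With (11) and (15) this yields

$$\sum_j(1-\gamma_j)^2\,\mathbb E[(\bar b_j-b_j-u_j)^21_G]\le C\epsilon_M^2I_n(w)+o(I_n^3)=o(J_n(w)).$$

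The variable $u_j$ has mean zero and variance $\lambda_j/n$. Also $|u_j|\le\zeta_M(1+\zeta_M)\sup|g|\le Cn$. By Lemma 1,

$$\mathbb E[(b_j+u_j)^21_G]=b_j^2+\lambda_j/n+O(n^{-3}).$$

These two estimates and Lemma 2(i) show that $H_n(\gamma)\sim J_n(w)$ uniformly. Since $\|\widehat g_w\|_n\le\Gamma_0\|y\|_n$, Lemma 1 shows that $G^c$ contributes $O(n^{-2})$. This proves (3).

Replacing each $\gamma_j$ by its nearest point in $[0,1]$ does not increase $H_n$. Hence (14) gives $IMSE_n^3\ge(1+o(1))\min_{\gamma\in[0,1]^M}J_n(w)$, and (3) gives the reverse inequality. Minimizing coordinate by coordinate yields (4).

For (5), put $f_j(x)=x\Delta v_j/(x+\Delta v_j)$ and $x_j=nb_j^2$. The function $f_j$ is concave, with $f_j'=(1-f_j/\Delta v_j)^2\le1$. Therefore

$$0\le f_j(x_j)+\lambda_j-f_j(x_j+\lambda_j)\le2\lambda_jf_j(x_j+\lambda_j)/\underline\sigma^2.$$

If $\lambda_j\to0$, the right sides sum to $o(\sum_jf_j(x_j+\lambda_j))$, because that sum diverges and its terms are bounded. ■

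**Lemma 3** *Suppose that $\zeta_m^2=O(m^a)$ and $\phi_m=O(m^{-\alpha})$. Then $\Lambda_n=O(1)$ if $\alpha>a$, and $\Lambda_n=O(M^{a-\alpha}(\ln M)^4)$ otherwise.*

**Proof:** Let $r_{jl}=\sum b_k\psi_k$, summed over $2^l\le k<2^{l+1}$ with $j<k\le M$. Then $r_j=r_M+\sum_lr_{jl}$, and $r_{jl}=0$ for $j\ge2^{l+1}$.

The Rademacher–Menshov inequality states that the maximal partial sum of at most $2^l$ orthogonal terms has $L^2$ norm at most $l+1$ times that of the full sum. Thus $\|\max_j|r_{jl}|\,\|\le(l+1)\phi_{2^l-1}^{1/2}$. By Minkowski's inequality,

$$\Lambda_n^{1/2}\le\zeta_M\phi_M^{1/2}+\sum_{l\le\log_2M}\zeta_{2^{l+1}}(l+1)\phi_{2^l-1}^{1/2}\le CM^{(a-\alpha)/2}+C\sum_{l\le\log_2M}(l+1)2^{l(a-\alpha)/2}.\qquad■$$

**Proof of Corollary 1:** (a) For $\gamma\in[0,1]^M$ we have $0\le J_n(w)-I_n(w)\le\Lambda_n/n$. Apply Theorem 1, Lemma 3, and $nI_n^3\to\infty$.

(b) Here $\psi_1=1$ and $\psi_j=\sqrt2\cos(\pi(j-1)z)$ for $j\ge2$. For $j\ge2$ and $k,k'>j$, the product formulas for cosines give

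$$\mathbb E[\psi_j^2\psi_k\psi_{k'}]=1(k=k')+\tfrac12\,1\big(|k-k'|=2(j-1)\big).$$

Each pair $k\ne k'$ contributes for at most one $j$. Hence $|\Lambda_n-\sum_{j\le M}\phi_j|\le(\sum_k|b_k|)^2$.

Let $k_l=2^{l!}$. Set $b_{k_l}^2=k_l^{-\alpha}$, and set all other coefficients to zero. Then $\sum|b_k|<\infty$, $g$ is continuous, $\phi_m=O(m^{-\alpha})$, Assumption 1 holds, and $\lambda_j\le2\phi_j\to0$.

Along $n=k_l^3$ we have $M=k_l$ and $n\phi_M\to0$. Therefore

$$nI_n^3\sim l,\qquad\Lambda_n=\sum_{i\le l}(k_i-1)k_i^{-\alpha}+O(1).$$

By (5), the ratio $IMSE_n^3/I_n^3$ tends to $2$ along this sequence if $\alpha=1$. If $\alpha<1$ it is asymptotic to $k_l^{1-\alpha}/l$, which diverges. ■

For the remaining proofs put $m_n=n^p$, so that $nb_j^2=\xi_j^2(j/m_n)^{-1/p}$. We record three consequences of Assumption 2.

First, $\sum_{j\le m}\xi_j^2\sim\kappa m$. Summation by parts gives

$$\phi_m\sim\kappa m^{-\alpha}/\alpha.\tag{16}$$

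Second, $nM^{-\alpha}=o(m_n)$ and $M^a(\ln n)^7=o(n)$. Hence

$$n\phi_M=o(m_n),\qquad M^{\max(a-\alpha,0)}(\ln n)^7=o(m_n).\tag{17}$$

Third, let $j_1/m_n\to\varepsilon$ and $j_2/m_n\to1/\varepsilon$, where $0<\varepsilon<1$. Let $f$ be continuous on $[\varepsilon/2,2/\varepsilon]\times[0,\infty)$ with $|f(x,u)|\le C(1+u^2)$. Then

$$\frac1{m_n}\sum_{j_1<j\le j_2,\ j\equiv k}f(j/m_n,\xi_j)\to\frac1d\int_\varepsilon^{1/\varepsilon}\!\!\int f(x,u)\,dF_k(u)\,dx.\tag{18}$$

To see this, place mass $1/m_n$ at each point $(j/m_n,\xi_j)$ in the sum. Taking differences in Assumption 2.1 shows that these measures converge on continuity rectangles, and hence weakly, to $d^{-1}dx\,dF_k$. Their integrals of $u^2$ also converge, so $u^2$ is uniformly integrable.

**Proof of Theorem 2:** Lemma 3, (16) and (17) give $\Lambda_n=o(m_n)$. By Theorem 1 it is enough to find the limits of $n^{1-p}I_n^k$. We use Hansen's integral

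$$\int_0^\infty\frac{u^2v}{u^2+vx^{1/p}}\,dx=u^{2p}v^{1-p}B_p.\tag{19}$$

For (7), note that $n^{1-p}(\phi_m+v_m/n)$ diverges for fixed $m$. As $m\to\infty$ it is equivalent to $\kappa x^{-\alpha}/\alpha+vx$ with $x=m/m_n$, uniformly in $n$. This function has minimum $C_1$ at $x=(\kappa/v)^p$, which is within range because $M/m_n\to\infty$.

For (9), split $n^{1-p}$ times (2) at $\varepsilon m_n$ and $m_n/\varepsilon$. The first part is at most $\overline\sigma^2\varepsilon$. The last part, including $\phi_M$, is at most $\kappa\varepsilon^\alpha/\alpha+o(1)$ by (16). In the middle part replace $\Delta v_j$ by $v$ and apply (18). Then let $\varepsilon\to0$ and use (19).

For (8), take $\gamma_j$ equal to $1$, to $\kappa/(\kappa+v(j/m_n)^{1/p})$, and to $0$ on these three ranges. These weights are in $\mathcal W_n$, and the same calculation gives $\limsup n^{1-p}I_n^2\le C_2$.

Conversely, given $\varepsilon$ there is an $N$ such that, for all $m\ge0$,

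$$\phi_m\ge(1-\varepsilon)\phi_m^0,\qquad v_m\ge(1-\varepsilon)vm-N,\qquad\text{where }\phi_m^0=\kappa(m+N)^{-\alpha}/\alpha.$$

Let $I_n^0$ be (1) computed from $\phi_m^0$ and $vm$. On $\mathcal W_n$, the second form in (1) gives $I_n(w)\ge(1-\varepsilon)I_n^0(w)-N/n$. The rescaled coefficients of $\phi^0$ converge to $\sqrt\kappa$, so the calculation for (9) gives $n^{1-p}\min_wI_n^0(w)\to C_2$. Let $\varepsilon\to0$. ■

For Theorem 3, consider estimating $\mu=x^{-1/(2p)}\theta_k$ from $\mu+\sqrt vZ$. Let $t_k(x,y)$ be the posterior mean given the observation $y$. Its mean squared error is

$$\mathcal B_k(x)=x^{-1/p}\,\mathrm{mmse}_k(x^{-1/p}/v).$$

The substitution $s=x^{-1/p}/v$ shows that

$$C_*=\frac1d\sum_k\int_0^\infty\mathcal B_k(x)\,dx.\tag{20}$$

**Proof of Theorem 3(a):** *Step 1: the second regression.* Condition on the first subsample. Let $V\subset\mathcal L$ be the span of the $f_{\mathcal C}$. Its dimension is at most $N=(1+K\ln n)K!(K^2+1)=n^{o(1)}$. Let $f^*$ be the projection of $g$ on $V$, and let $\Phi$ be a vector of orthonormal functions spanning $V$. Then $|\Phi|\le\zeta_M$.

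On the event $G$ of the second subsample, the sample second moment matrix of $\Phi$ has eigenvalues at least $1/2$. So on that event

$$\|\widetilde g-f^*\|\le2\Big|n_2^{-1}\sum_{i>n_1}\Phi(z_i)\{e_i+g(z_i)-f^*(z_i)\}\Big|.$$

The summands are iid with mean zero. Using Lemma 1 on the complement, the conditional expectation of $\|\widetilde g-g\|^2$ is at most

$$(1+4\zeta_M^2/n_2)\|f^*-g\|^2+4N\overline\sigma^2/n_2+O(n^{-2})=(1+o(1))\|f^*-g\|^2+o(n^{p-1}).$$

From here on everything refers to the first subsample. Since $n_1\sim n$, we write $n$ for $n_1$. Because $\|f^*-g\|\le\|g\|$, the event $G^c$ is negligible. It is enough to bound $\mathbb E[\|\bar f-g\|^21_G]$ for a suitable $\bar f\in V$.

*Step 2: a comparison function.* Fix $\varepsilon\in(0,1)$ and $U>0$, and put

$$t_k^U(x,y)=t_k(x,y)\min\{1,(U+1-|y|)_+\}.$$

The posterior mean is a ratio of Gaussian convolutions, so it is smooth in $(x,y)$ for $x>0$. It is odd in $y$ by symmetry. For $x\in[\varepsilon/2,2/\varepsilon]$ it follows that $t_k^U$ is bounded and uniformly Lipschitz in $y$. Also $t_k^U(x,y)/y$ extends to a uniformly continuous function of $(x,|y|)$ that vanishes for $|y|\ge U+1$.

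Choose right endpoints $j_1,j_2$ of level sets of $[K\ln j]$ with $j_1/m_n\to\varepsilon$ and $j_2/m_n\to1/\varepsilon$. Define

$$T_j(y)=\begin{cases}y,&j\le j_1,\\ t_k^U(j/m_n,y),&j_1<j\le j_2,\ j\equiv k\bmod d,\\0,&j>j_2.\end{cases}$$

Let $Y_j=\sqrt n\,\widehat b_j$, so that $S_j=Y_j^2$. In each class take the first member $j'$, and give every member the weight $\bar\gamma_j=T_{j'}(Y_{j'})/Y_{j'}$, defined by continuity at zero. Then $\bar f=\sum_j\bar\gamma_j\widehat b_j\widehat\psi_j$ lies in $V$.

Outside the middle range, $\bar\gamma_jY_j=T_j(Y_j)$. Inside it, $j$ and $j'$ have the same residue modulo $d$, because $d$ divides $K!$ for large $n$. They also satisfy $|j-j'|/m_n\le C/K$. If $|Y_j|\le U+2$, then $|Y_j|$ and $|Y_{j'}|$ differ by at most $1/K$. If $|Y_j|>U+2$, then $\bar\gamma_j=T_j(Y_j)=0$. Uniform continuity therefore gives, uniformly over samples,

$$\sum_j(\bar\gamma_jY_j-T_j(Y_j))^2=o(m_n).\tag{21}$$

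*Step 3: its risk.* By (16), $\sum_{k\le M}\zeta_k^2b_k^2\le CM^{\max(a-\alpha,0)}\ln n$. Hence Lemma 2(ii), (11) and (17) give

$$n\,\mathbb E[(|\widetilde b-b|^2+|\rho|^2)1_G]=o(m_n).$$

Put $\mu_j=\sqrt n\,b_j$. By this bound, (21), and the Lipschitz property, the vectors

$$(\bar\gamma_jY_j-\sqrt n\,\widetilde b_j)_{j\le M}\qquad\text{and}\qquad(T_j(\mu_j+\eta_j)-\mu_j)_{j\le M}$$

differ by $o(m_n^{1/2})$ in mean square norm on $G$. The first determines the loss of $\bar f$ through (12).

In the second, the indices $j\le j_1$ contribute at most $\overline\sigma^2j_1$ to the mean square. The indices $j>j_2$, together with $n\phi_M$, contribute $n\phi_{j_2}$.

For the middle range, write $\eta_j=\sum_ic_{ij}e_i$. On $G$ we have $\sum_ic_{ij}^2=1$ and $\max_ic_{ij}^2\le2\zeta_M^2/n\to0$. Also $\widehat v_j\to v$ uniformly in $j>j_1$. The condition on the errors now gives Lindeberg's condition. So along any sequence of designs in $G$ and indices $j>j_1$, the conditional law of $\eta_j$ converges to $N(0,v)$, weakly and in second moment.

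Consequently $\eta_j$ can be coupled with $\sqrt vZ$ with a mean squared difference that is uniformly $o(1)$. Since $T_j$ is Lipschitz, this replacement changes the mean square norm by $o(m_n^{1/2})$. Only the marginal laws of the $\eta_j$ are involved.

Because $T_j$ is odd, $\mathbb E(T_j(\mu_j+\sqrt vZ)-\mu_j)^2=f_k(j/m_n,\xi_j)$, where

$$f_k(x,u)=\mathbb E\big(t_k^U(x,\,ux^{-1/(2p)}+\sqrt vZ)-ux^{-1/(2p)}\big)^2.$$

This function is continuous and at most $C(1+u^2)$. By (12), (16) and (18),

$$\limsup_nn^{1-p}\,\mathbb E[\|\bar f-g\|^21_G]\le\overline\sigma^2\varepsilon+\frac{\kappa\varepsilon^\alpha}\alpha+\frac1d\sum_k\int_\varepsilon^{1/\varepsilon}\!\!\int f_k\,dF_k\,dx.$$

As $U\to\infty$, each double integral tends to $\int_\varepsilon^{1/\varepsilon}\mathcal B_k\,dx$ by dominated convergence, since $|t_k^U|\le|t_k|$. Let $\varepsilon\to0$ and use (20).

Every bound above depends on $g$ only through the $|b_j|$ and $\sup|g|$. This gives the uniformity. ■

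**Proof of Theorem 3(b):** Let $\mu_j=\sqrt n\,b_j$ and $\widehat\mu_j=\sqrt n\langle\widehat g,\psi_j\rangle$. Let $\pi_U$ be the projection of the line onto $[-U,U]$. In this proof, sums over $j$ run over $\varepsilon m_n<j\le m_n/\varepsilon$. By Bessel's inequality,

$$n^{1-p}\|\widehat g-g\|^2\ge\ell_n:=\frac1{m_n}\sum_j(\pi_U\widehat\mu_j-\pi_U\mu_j)^2,\qquad\text{and}\qquad\ell_n\le4U^2/\varepsilon.$$

Fix $j\equiv k$ and put $x=j/m_n$. Revealing all coefficients other than $b_j$ can only lower the Bayes risk for $\mu_j$. Given these coefficients and the design, a sufficient statistic has the form $\sqrt s\,\theta_k+Z$, with $s=nh_j^2\|\psi_j\|_n^2/v$.

Here $nh_j^2\sim x^{-1/p}$, and $\|\psi_j\|_n^2$ has mean one and variance at most $\zeta_M^2/n\to0$. The function $\mathrm{mmse}_k$ is nonincreasing, since noise can always be added to an observation. So for each $\tau>0$, uniformly in $j$,

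$$\mathbb E_b\mathbb E(\pi_U\widehat\mu_j-\mu_j)^2\ge(1-o(1))\,x^{-1/p}\,\mathrm{mmse}_k\big((1+\tau)x^{-1/p}/v\big).$$

A monotone function is Riemann integrable and continuous almost everywhere. Summing over $j$ and then letting $\tau\to0$ gives

$$\liminf_n\frac1{m_n}\sum_j\mathbb E_b\mathbb E(\pi_U\widehat\mu_j-\mu_j)^2\ge\frac1d\sum_k\int_\varepsilon^{1/\varepsilon}\mathcal B_k\,dx.$$

Each $\theta_k$ has a finite second moment, so $\limsup_nm_n^{-1}\sum_j\mathbb E_b(\mu_j-\pi_U\mu_j)^2\to0$ as $U\to\infty$. By the triangle inequality and (20), $\liminf_n\mathbb E_b\mathbb E\,\ell_n$ exceeds any number below $C_*$ once $\varepsilon$ is small and $U$ is large. This proves the first inequality. The second follows from the reverse Fatou lemma, applied to the bounded variables $\mathbb E(\ell_n\mid b_1,b_2,\dots)$. ■

**Proof of Theorem 3(c):** Let $\kappa_k=\mathbb E\theta_k^2$. Comparison with the best linear estimator gives

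$$\mathrm{mmse}_k(s)\le\kappa_k/(1+\kappa_ks).\tag{22}$$

Equality at some $s>0$ means that the posterior mean is linear. If $f$ is the density of the observation, the posterior mean of $\sqrt s\,\theta_k$ is $y+f'(y)/f(y)$. Linearity therefore forces $f$ to be normal. By characteristic functions, $\theta_k$ is then normal or zero. Conversely, such a $\theta_k$ gives equality for all $s$.

Integrating (22) gives $C_*\le v^{1-p}B_p\,d^{-1}\sum_k\kappa_k^p$. By strict concavity this is at most $C_2$, with equality if and only if all the $\kappa_k$ are equal. ■

**Proof of Corollary 2:** Let $\theta=\pm1$ with equal probabilities, and let $\varphi$ be the standard normal density. The observation $\sqrt s\,\theta+Z$ has density $\varphi(y)e^{-s/2}\cosh(\sqrt sy)$, and the posterior variance of $\theta$ is $\mathrm{sech}^2(\sqrt sy)$. The minimum mean squared error is therefore

$$\chi(s)=e^{-s/2}\,\mathbb E\,\mathrm{sech}(\sqrt sZ).$$

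Under (6), $\mathrm{mmse}_d(s)=c\chi(cs)$ with $c=A\alpha d^{1/p}$, and the other $\mathrm{mmse}_k$ vanish. Thus

$$C_*=p\,v^{1-p}(A\alpha)^p\int_0^\infty s^{-p}\chi(s)\,ds=\varrho(\alpha)C_3.$$

For $s>0$ we have $\chi(s)<1/(1+s)$, because (22) is strict for a non-normal law. We also have $\chi(s)<e^{-s/2}$. These give the two bounds on $\varrho(\alpha)$. The bound on the ratio follows from Theorems 2 and 3(a).

The members of $\mathcal G$ differ only in the signs of their coefficients. If $\alpha>a$ they are uniformly bounded, since

$$\sup_z|g(z)|\le\sum_l\zeta_{2^{l+1}}\phi_{2^l-1}^{1/2}<\infty.$$

The uniform version of Theorem 3(a) then gives the upper bound on the maximal risk. Theorem 3(b), with independent random signs, gives the matching lower bound. ■
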